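\documentclass{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}

\begin{document}

\title{The Rank Overhead of Flip Graphs for Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The flip graph for matrix multiplication is known to be connected if the rank may increase
  along the way. We study by how much it has to increase in the worst case. For $n\times n$
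  matrices over any field, an increase by the rank of the matrix multiplication tensor suffices.
  We show that over the real and the complex numbers this is optimal up to a constant factor.
  We also prove the lower bounds $\lfloor n^2/2\rfloor$ for all infinite fields and
  $\Omega(n^2/\log n)$ for every fixed finite field.
\end{abstract}

\maketitle

\section{Introduction}

A search for fast matrix multiplication by local modifications can get stuck. In the flip graph
of Kauers and Moosbauer~\cite{KM}, the vertices are multiplication schemes, and the edges either
preserve the number of multiplications (flips) or lower it (reductions). Random walks in this graph
and its variants have led to a series of records for small matrices~\cite{KM,AIH,MP,MGLM}.
The connectivity theorem of Kauers and Moosbauer~\cite[Thm.~9]{KM} says that a walk can always
be freed: if reductions may also be followed backwards, then any two schemes are joined by a path.

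Later work has concentrated on the kinds of edges that are needed. Arai, Ichikawa and
Hukushima~\cite{AIH} introduced plus transitions, which raise the rank by one, and stated a
connectivity theorem for them over~$\Z_2$. Medley, Gokul, Luu and Manolios~\cite{MGLM} pointed out
a gap in its proof and showed that over $\Z_2$ flips and plus transitions alone suffice. Their proof
has been formalized~\cite{LMM}, and Koyfman~\cite{Ko} treats tensors of higher order. These
theorems put no limit on the ranks that occur along the path. For polynomial multiplication over
large enough fields, Chen and Kauers~\cite{CK} lead the standard algorithm to an optimal one without
ever going up. As for obstructions, isolated vertices were already observed in~\cite{KM}, and
Agarwal~\cite{Ag} bounds how many summands of a particular scheme must be changed in order to
shorten it. We are not aware of an earlier unbounded lower bound on how far the rank must rise.

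Our subject is the sharp quantitative form of the connectivity theorem. Let $R_K(n)$ be the rank of
$n\times n$ matrix multiplication over a field~$K$. Let $h_K(n)$ be the smallest $h$ such that, for
every~$r$, any two schemes of rank at most $r$ are joined by a path through schemes of rank at
most $r+h$. Our main result (Thm.~\ref{thm:main}) is that for an absolute constant $c>0$,
\[
  c\,R_K(n)\le h_K(n)\le R_K(n)\qquad(K=\R\text{ or }K=\C,\ n\ge2).
\]
For these fields, the growth exponent of $h_K(n)$ is therefore the matrix multiplication
exponent~$\omega$, whatever its value may be.

The upper bound holds over every field and has a version for rectangular formats. Its short proof
is in Sect.~\ref{sec:graph}. The main work is the lower bound. In Sect.~\ref{sec:position} we
obtain $h_K(n)\ge\lfloor n^2/2\rfloor$ for infinite fields and $h_K(n)=\Omega(n^2/\log n)$ for
every fixed finite field. So even over~$\Z_2$, no constant allowance for plus transitions is enough
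for all~$n$. In Sects.~\ref{sec:generic} and~\ref{sec:lower} we prove the bound $cR_K(n)$, using
schemes of rank about $0.8\,n^4$. We do not improve any bound on $R_K(n)$ itself.

\section{The Flip Graph}\label{sec:graph}

Let $K$ be a field. An $(n,m,p)$-\emph{scheme} is a finite multiset of rank-one tensors whose sum is
\[
  \mathcal M_{n,m,p}=\sum_{i,j,k}E_{i,j}\otimes E_{j,k}\otimes E_{k,i}
  \in K^{n\times m}\otimes K^{m\times p}\otimes K^{p\times n},
\]
where the $E_{i,j}$ are matrix units. Its \emph{rank} is its number of summands.
A \emph{flip} replaces $a\otimes b\otimes c$ and $a\otimes b'\otimes c'$ by
$a\otimes(b+b')\otimes c$ and $a\otimes b'\otimes(c'-c)$. A \emph{reduction} applies to
summands $a\otimes b_i\otimes c_i$ ($i\in I$) and a further summand
$a\otimes(\sum_{i\in I}\beta_ib_i)\otimes c$. It removes the latter and replaces every $c_i$ by
$c_i+\beta_ic$. In both operations the three factors may be permuted, and summands that become zero
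are dropped. A reduction with $|I|=1$ is a \emph{merge}, and its reverse is a \emph{split}.
A plus transition is a split, possibly followed by a flip. We use multisets as in~\cite{AIH,MGLM};
the sets of~\cite{KM} are discussed after Thm.~\ref{thm:upper}.

The vertices of the \emph{flip graph} are the orbits of schemes under the symmetry group of
$\mathcal M_{n,m,p}$, and its edges are the flips and reductions. As symmetries map edges to
edges, a path of orbits can be lifted to a path of schemes with any given representative as its start.

\begin{definition}
  Two schemes are \emph{connected within rank~$N$} if their orbits are joined by a path whose
  vertices have rank at most~$N$, where edges may be used in both directions. The \emph{overhead}
  $h_K(n)$ is the smallest $h$ such that for all~$r$, any two $(n,n,n)$-schemes of rank at most $r$
  are connected within rank $r+h$.
\end{definition}

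Let $d_{\min}$ and $d_{\max}$ be the smallest and the largest of $nm,mp,pn$. We order the factors so
that the first has dimension $d_{\min}$ and the third has dimension~$d_{\max}$, and we write summands
as $P\otimes c$, where $P=a\otimes b$.

\begin{lemma}\label{lem:exchange}
  Let $S=\{P_i\otimes c_i: 1\le i\le N\}$ be a scheme, where the $P_i$ have rank one, $c_1\ne0$, and
  the other $c_i$ may be zero. Suppose that $P=P_1+\sum_{i\ge2}\lambda_iP_i$ has rank at most one.
  Then $S$ is connected within rank $N+d_{\min}$ to
  $\{P\otimes c_1\}\cup\{P_i\otimes(c_i-\lambda_ic_1):i\ge2\}$.
\end{lemma}
\begin{proof}
  We maintain a buffer of summands with third factor~$c_1$, which initially consists of
  $P_1\otimes c_1$. For $i=2,\dots,N$, we split $\lambda_iP_i\otimes c_1$ off the $i$th summand and put
  it into the buffer. Then we apply reductions in the buffer until its first factors are linearly
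  independent and so are its second factors. This leaves at most $d_{\min}$ elements, so the rank
  never exceeds $(N-1)+(d_{\min}+1)$. In the end the buffer has sum $P\otimes c_1$ and consists of
  $\rank P$ elements.
\end{proof}

\begin{theorem}\label{thm:upper}
  Over every field, two $(n,m,p)$-schemes of ranks $r$ and $r'$ are connected within rank
  $r+r'-d_{\max}+d_{\min}$. In particular, $h_K(n)\le R_K(n)$.
\end{theorem}
\begin{proof}
  The span of the $P_i$ of any scheme contains the slices of $\mathcal M_{n,m,p}$ along the third
  factor, which span a space of dimension~$d_{\max}$. In particular $r,r'\ge d_{\max}$. By
  Lemma~\ref{lem:exchange} with $P=0$, we can make the $P_i$ of each scheme linearly independent
  without exceeding rank $\max(r,r')+d_{\min}$, which is within the claimed bound.

  The $P_i$ of both schemes together then span a space $L$ of dimension $N\le r+r'-d_{\max}$.
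  Every basis $P_1,\dots,P_N$ of $L$ consisting of rank-one tensors determines a unique scheme
  $\{P_i\otimes c_i\}$, and both of our schemes arise in this way. We can pass from one basis to the
  other by exchanging one element at a time. If the coefficient $c_i$ of the outgoing element is
  zero, the scheme does not change. Otherwise Lemma~\ref{lem:exchange} applies after rescaling this
  element. For the last claim, connect both schemes to a scheme of minimal rank.
\end{proof}

If schemes are required to be sets, with coinciding summands being added up, the bound grows by at
most one. Indeed, with one more summand every reduction can be carried out by splits and merges.
In each scheme of the resulting path, add up all summands that are proportional to each other.
Two consecutive schemes then differ only in summands that share the same two factors, and merging all
of these reduces both to the same set. Our lower bounds apply to sets without change.

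From now on we consider only the format $(n,n,n)$ with $n\ge2$. We write $d=n^2$ and
$T=\mathcal M_{n,n,n}\in K^d\otimes K^d\otimes K^d$. A \emph{list} is a sequence of tensors of rank at
most one with sum~$T$, and a \emph{step} turns a list into a list of the same length by changing at
most two entries. Pad all schemes with zeros to length~$N$. Then flips and transpositions are steps,
and a reduction is a sequence of steps, one for each $i\in I$. So a path within rank $N$ gives rise to
a sequence of steps between lists of length~$N$.

\section{Schemes in General Position}\label{sec:position}

We call a scheme \emph{$t$-independent} if for any $t$ of its summands, the first factors are linearly
independent, and so are the second and the third factors.

We use the splitting theorem of Lovitz and Petrov~\cite[Thm.~4]{LP}. It concerns a multiset of at least
two rank-one tensors, over any field, whose factors span spaces of dimensions $d_1,d_2,d_3$. If its
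span has dimension at most $d_1+d_2+d_3-3$, then it can be divided into two nonempty parts whose spans
form a direct sum. The counting argument below is of the kind used in~\cite{LP} for non-minimal
decompositions.

\begin{lemma}\label{lem:kruskal}
  Let $S$ be a $t$-independent scheme of rank~$r$, and let $2h+2\le t$. Every list of length $r+h$ that
  can be reached from $S$ by steps has at least $r$ nonzero entries and contains all but at most $2h$
  summands of~$S$.
\end{lemma}
\begin{proof}
  Suppose that a list misses $m\le t$ summands of~$S$. Remove the other $r-m$ summands from it. The
  missing summands and the negatives of the remaining nonzero entries add up to zero. Divide them into
  minimal parts with sum zero, and consider a part with $k$ summands of $S$ and $l$ other elements.
  If $k=1$, then $l\ge2$, because the summand is missing. If $k\ge2$, then minimality and the splitting
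  theorem give $k+l-1\ge3k-2$. In every case $l\ge3k/2$. Hence there are at least $r$ nonzero entries,
  and $3m/2\le m+h$, that is, $m\le2h$. Since a step increases $m$ by at most~$2$, the assumption
  $m\le t$ is preserved.
\end{proof}

\begin{theorem}\label{thm:position}
  If $K$ is infinite, there is an $n^2$-independent scheme of every rank $r\ge3R_K(n)+3n^2$, and
  $h_K(n)\ge\lfloor n^2/2\rfloor$. For every fixed finite field, $h_K(n)=\Omega(n^2/\log n)$.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:kruskal}, a $t$-independent scheme of non-minimal rank shows
  $h_K(n)\ge\lfloor t/2\rfloor$.

  For infinite $K$ we interpolate as in packed secret sharing~\cite{FY}. Let $R=R_K(n)$, choose
  distinct $s_1,\dots,s_R,t_1,\dots,t_r\in K$, and let $\ell_1,\dots,\ell_r$ be the Lagrange basis
  for the~$t_i$. As $\ell_i(s_j)\ne0$, there are nonzero $u_j$ such that all
  $w_i=\sum_ju_j\ell_i(s_j)$ are nonzero. Write $T=\sum_{j=1}^Ru_j\,a_j\otimes b_j\otimes c_j$. For
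  vectors of polynomials $a,b,c$ of degree less than $R+d$ that take the values $a_j,b_j,c_j$
  at~$s_j$, we have
  \[
    T=\sum_{i=1}^rw_i\,a(t_i)\otimes b(t_i)\otimes c(t_i).
  \]
  The values at any $d$ of the $t_i$ can still be prescribed freely. The relevant determinants are
  thus nonzero polynomials in the free coefficients, and we can make all of them nonzero.

  Now let $|K|=q$. Put $r=\lceil3d^3\log_2q\rceil+3+d$ and choose $r$ triples $(a,b,c)$ independently
  and uniformly. For a nonzero trilinear form $F$ and a nontrivial additive character~$\chi$, the
  mean of $\chi(F(a,b,c))$ is $\Pr[F(a,b,\cdot)=0]\le3/4$. By Fourier inversion, the sum of $r-d$ or
  more of the tensors $a\otimes b\otimes c$ takes every value with probability between
  $\frac12q^{-d^3}$ and $\frac32q^{-d^3}$. So conditioning on the total sum being $T$ at most
  triples the probability of an event that involves $t\le d$ triples. As $t$ random vectors are
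  dependent with probability at most~$q^{t-d}$, the resulting scheme fails to be $t$-independent with
  probability at most $9r^tq^{t-d}$. This is less than $1$ for some $t=\Omega(d/\log d)$.
\end{proof}

Question~1 of~\cite{KM} asks for a level of the flip graph all of whose vertices are reachable from
the standard algorithm. We can exclude the topmost candidates.

\begin{corollary}
  Let $K$ be infinite and $n$ sufficiently large. For every $r$ with
  $n^3-\lfloor n^2/2\rfloor<r\le n^3$, some scheme of rank $r$ cannot be reached from the standard
  algorithm by flips and reductions.
\end{corollary}
\begin{proof}
  Since $R_K(n)=o(n^3)$ by~\cite{St}, there is a $d$-independent scheme of rank~$r$. By
  Lemma~\ref{lem:kruskal}, every scheme connected to it within rank $n^3$ has at least $r-d>d$ pairwise
  non-proportional first factors. A scheme equivalent to the standard algorithm has only~$d$.
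\end{proof}

\section{Sums of Generic Rank-One Tensors}\label{sec:generic}

No scheme is $t$-independent for $t>d$, and the proof of Lemma~\ref{lem:exchange} shows that $d$ spare
summands are enough to modify all the others. To get beyond~$d$, we need a replacement for
Lemma~\ref{lem:kruskal} in which summands only agree modulo a small subspace.

We work over~$\C$. For finite collections $u,v$ of complex numbers, let $H(u\mid v)$ be the
transcendence degree of $\Q(u,v)$ over $\Q(v)$, and $H(u)=H(u\mid\emptyset)$. We use the following
standard facts. We have $H(u,u'\mid v)=H(u\mid v)+H(u'\mid u,v)$, and enlarging $v$ does not increase
$H(u\mid v)$. If $u$ lies on a variety defined over $\Q(v)$, then $H(u\mid v)$ is at most its dimension.
The vectors $\partial u$, where $\partial$ runs through the derivations of $\C$ with $\partial v=0$,
form a space of dimension $H(u\mid v)$. A subspace of $\C^d$ of dimension or codimension~$k$ is
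described by at most $kd$ numbers.

For subspaces $\cX,G$ of a commutative algebra, $\cX G$ denotes the span of all products. The next lemma
is a variant of Pl\"unnecke's inequality. The proof follows Petridis~\cite{Pe}, whose method was
carried over to vector spaces by Lecouvey~\cite{Le}.

\begin{lemma}\label{lem:growth}
  Let $\cX_0,G$ be subspaces of a finite-dimensional commutative algebra with $1\in G$ and
  $\dim\cX_0G\le\dim\cX_0+s$. Then there is a subspace $\cX\subseteq\cX_0$ of codimension at most $s$
  such that $\dim\cX G^j\le\dim\cX+(2^j-1)s$ for all~$j$.
\end{lemma}
\begin{proof}
  Choose $\cX\subseteq\cX_0$ such that $\dim\cX G-2\dim\cX$ is minimal. Comparison with $\cX_0$ gives
  \[
    (\dim\cX G-\dim\cX)+(\dim\cX_0-\dim\cX)\le s,
  \]
  and both terms are nonnegative. For a subspace $\cY$ and an element~$z$, let
  $\cX'=\{f\in\cX:zf\in\cY\}$. Adding $z\cX$ to $\cY$ increases $\dim\cY$ by $\dim\cX-\dim\cX'$, and it
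  increases $\dim\cY G$ by at most $\dim\cX G-\dim\cX'G\le2(\dim\cX-\dim\cX')$. Starting from
  $\cY=\cX G^{j-1}$ and letting $z$ run through a basis of~$G^j$, we get
  $\dim\cX G^{j+1}-\dim\cX G^j\le2(\dim\cX G^j-\dim\cX G^{j-1})$. The claim follows.
\end{proof}

For the rest of the paper, we consider sequences of objects indexed by an infinite set of values
of~$n$, and $O$ and $o$ refer to $n\to\infty$. We are given a sequence of numbers $M$ with
\begin{equation}\label{eq:M}
  d=o(M),\qquad M=o(d^{3/2}).
\end{equation}
``Almost all'' means all but~$o(M)$.

\begin{lemma}\label{lem:match}
  Let $X,Y$ be disjoint sets with $|X|=m=O(M)$ and $m\le|Y|\le m+o(M)$. For $i\in X\cup Y$, let
  $a_i,b_i,c_i\in\C^d$, and put
  \[
    Z=\sum_{i\in X}a_i\otimes b_i\otimes c_i-\sum_{j\in Y}a_j\otimes b_j\otimes c_j.
  \]
  Suppose that
  \begin{equation}\label{eq:generic}
    H\bigl((a_i,b_i,c_i)_{i\in X}\mid Z\bigr)\ge3dm-o(dM).
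  \end{equation}
  Then there are a subspace $E\subseteq\C^d$ of dimension $o(M/d)$ and a matching of almost all $i\in X$
  to distinct $j\in Y$ such that for every matched pair, $a_j\equiv\lambda a_i$, $b_j\equiv\lambda'b_i$
  and $c_j\equiv\lambda''c_i$ modulo~$E$, with scalars satisfying $\lambda\lambda'\lambda''=1$.
\end{lemma}
\begin{proof}
  Let $A,B,C$ be the matrices with columns $a_i,b_i,c_i$. We regard their rows $A_u,B_v,C_w$ as
  functions on $X\cup Y$, which are multiplied pointwise. Let $\Lambda$ be the span of all $B_vC_w$.
  The dimension of its restriction to a set of indices is the rank of the corresponding family
  $b_i\otimes c_i$. All arguments also apply with $A,B,C$ permuted.

  \emph{Step 1: a few rows give independence.} Let $t=\lfloor2\sqrt m\rfloor+1=o(d)$ and form
  $\lfloor d/t\rfloor$ disjoint groups of $t$ row indices. By~\eqref{eq:generic} and subadditivity, there
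  is a group, say $\{1,\dots,t\}$, for which the truncated vectors $a_i^\circ,b_i^\circ,c_i^\circ\in\C^t$
  ($i\in X$) have transcendence degree at least $3tm-o(tM)$.

  Let $L$ be the span of the $b_i^\circ\otimes c_i^\circ$ ($i\in X$), with a basis indexed by~$X_0$.
  Since $\dim L<t^2/4$, the vectors $b$ with $\dim\{c:b\otimes c\in L\}\ge t/2$ span a space of dimension
  less than~$t/2$. Hence the variety $\{(b,c):b\otimes c\in L\}$ has dimension at most~$3t/2$. Given the
  vectors indexed by~$X_0$, each of the other triples therefore contributes at most $5t/2$ to the
  transcendence degree. It follows that $\dim L=|X_0|=m-o(M)$.

  \emph{Step 2: the dimension of $\Lambda$.} Let $Z^+$ consist of $Z$ and the first $t$ rows of
  $A,B,C$. These rows have $o(dM)$ entries, so~\eqref{eq:generic} remains true with $Z^+$ in place
  of~$Z$. Every row $A_u$ satisfies the linear equations
  \[
    \sum_{i\in X}A_u(i)B_v(i)C_w(i)-\sum_{j\in Y}A_u(j)B_v(j)C_w(j)=Z_{uvw}.
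  \]
  Those with $v,w\le t$ are defined over $\Q(Z^+)$ and have rank at least $m-o(M)$. Thus
  \begin{equation}\label{eq:row}
    H(A_u\mid Z^+)\le m+o(M),
  \end{equation}
  uniformly in~$u$, and likewise for the rows of $B$ and~$C$. Subtracting the contribution of $B$ and $C$
  from~\eqref{eq:generic} gives
  \begin{equation}\label{eq:rest}
    H(A|_X\mid B,C,Z^+)\ge dm-o(dM).
  \end{equation}
  Let $s_0$ be the dimension of the space of functions in $\Lambda$ that vanish on~$Y$. Combining the
  equations above, we find that each row of $A|_X$ satisfies $s_0$ independent linear equations over
  $\Q(B,C,Z)$. So $s_0=o(M)$ by~\eqref{eq:rest}. Together with Step~1 and $|Y|\le m+o(M)$, this shows that
  $\Lambda$, $\Lambda|_X$ and $\Lambda|_Y$ all have dimension $m+o(M)$.

  \emph{Step 3: $\Lambda$ is nearly invariant under multiplication.} Let $\Lambda_l$ be the span of the
  $B_vC_w$ with $v\le l$, and put
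  \[
    \kappa_l=\dim\Lambda_l-\dim\Lambda_{l-1},\qquad H_l=H(B_l\mid B_1,\dots,B_{l-1},C,Z^+).
  \]
  We have $\sum_{l>t}\kappa_l=o(M)$ by Steps 1 and~2, and
  $\sum_{l>t}H_l=H(B\mid C,Z^+)\ge dm-o(dM)$ by~\eqref{eq:rest} for~$B$. Hence some $l>t$ has
  $H_l-d\kappa_l\ge m-o(M)$, and then $\kappa_l=o(M/d)$ by~\eqref{eq:row}. The space
  $W=\{w\in\C^d:B_l\cdot(w^\top C)\in\Lambda_{l-1}\}$ has codimension~$\kappa_l$. Put
  \[
    \mathcal C=\{w^\top C:w\in W\},\qquad \cX_1=\{f:f\mathcal C\subseteq\Lambda_{l-1}\}.
  \]
  The space $\cX_1$ contains $B_l$ and is defined over the field generated by $B_1,\dots,B_{l-1}$, $C$
  and~$W$. Therefore $\dim\cX_1\ge H_l-d\kappa_l\ge m-o(M)$, and $\cX_1\mathcal C\subseteq\Lambda$.
  In the same way we get $V\subseteq\C^d$ of codimension $o(M/d)$ and a space $\cX_2$ of dimension at
  least $m-o(M)$ with $\cX_2\mathcal B\subseteq\Lambda$, where $\mathcal B=\{v^\top B:v\in V\}$.

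  \emph{Step 4: matching two factors.} The codimension of $\mathcal B\mathcal C$ in $\Lambda$ is
  $d\cdot o(M/d)=o(M)$. After discarding $o(M)$ indices, we may thus assume that $\mathcal B\mathcal C$
  restricts onto the space of all functions on~$X$, and likewise for~$Y$. This changes all dimensions
  by~$o(M)$. Choose $f_B\in\mathcal B$ and $f_C\in\mathcal C$ without zeros, and let
  \[
    G=f_B^{-1}\mathcal B+f_C^{-1}\mathcal C,\qquad\cX_0=f_C\cX_1\cap f_B\cX_2.
  \]
  Then $1\in G$ and $\cX_0G\subseteq\Lambda$. As an intersection of two subspaces of codimension $o(M)$
  in~$\Lambda$, the space $\cX_0$ has dimension $m+o(M)$. Lemma~\ref{lem:growth} yields $\cX$ of
  codimension $o(M)$ in $\Lambda$ with $\dim\cX G^5\le m+o(M)$. The restrictions of $\cX$ to $X$ and to $Y$
  have dimension at least $m-o(M)$, so some $f\in\cX$ is nonzero at almost all indices. We discard its
  zeros and obtain $\dim G^5\le m+o(M)$. Note that $G^2$ restricts onto all functions on~$X$, and also
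  onto all functions on~$Y$.

  Call $i\in X$ a \emph{twin} of $j\in Y$ if every function in $G$ has the same value at $i$ and~$j$.
  Choose $e_i\in G^2$ with $e_i(i)=1$ and $e_i=0$ on $X\setminus\{i\}$. If $j$ has no twin, then some
  function in $G^3$ vanishes on $X$ but not at~$j$. Indeed, either $1-\sum_ie_i$ will do, or
  $e_i(j)\ne0$ for some~$i$, and we take $ge_i$ with $g\in G$ and $g(i)=0\ne g(j)$. A generic linear
  combination $\varphi$ of these functions vanishes on $X$ and is nonzero on the set $Y_0$ of all $j$
  without a twin. Then
  \[
    |X|+|Y_0|\le\dim(G^2+\varphi G^2)\le\dim G^5\le m+o(M).
  \]
  So almost all $j$ have a twin~$i$, and different $j$ have different twins. For twins, $b_j$ and $c_j$ are
  nonzero multiples of $b_i$ and $c_i$ modulo the annihilators of $V$ and~$W$, respectively.

  \emph{Step 5: matching three factors.} Return to the original sets $X,Y$. Apply Steps 3 and~4 also to
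  the pair $A,B$, and let $E$ be the sum of the four annihilators. Then $\dim E=o(M/d)$ and $H(E)=o(M)$.
  Order~$X$. If $b_i\in E$, or $b_i\in E+\C b_{i'}$ for some $i'<i$, then the transcendence degree of
  $b_i$ over $E$ and the earlier vectors is~$o(d)$. By~\eqref{eq:generic}, this happens for only $o(M)$
  indices. So almost all $b_i$ are nonzero and pairwise non-proportional modulo~$E$. Consequently, for
  almost all $j$ the two twins of $j$ coincide. This gives a matching with the required congruences.

  It remains to consider the product $\lambda_i$ of the three scalars for a matched index~$i$. Denote
  classes modulo $E$ by a bar. The tensor
  $\sum_i(1-\lambda_i)\,\bar a_i\otimes\bar b_i\otimes\bar c_i$ is determined by $Z$, $E$ and the $o(M)$
  unmatched triples. Over these data, the~$\lambda_i$, $B|_X$ and $C|_X$, the matrix $A|_X$ still has
  transcendence degree at least $dm-o(dM)$. On the other hand, if the family
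  $\bar b_i\otimes\bar c_i$ with $\lambda_i\ne1$ has rank~$\rho$, then $\rho$ of the $\bar a_i$ are
  determined by the other ones. Hence $\rho=o(M)$. Since the whole family $\bar b_i\otimes\bar c_i$
  ($i\in X$) has rank at least $\dim\Lambda|_X-2d\dim E\ge m-o(M)$, almost all $\lambda_i$ are equal to~$1$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We now construct a scheme from which it is hard to get away. By Lickteig's theorem~\cite{Li}, for
$d\ne3$ a generic tensor in $\C^d\otimes\C^d\otimes\C^d$ has rank $g=\lceil d^3/(3d-2)\rceil$.
So the map $\sigma$ that sends triples $(a_i,b_i,c_i)$ to $\sum_ia_i\otimes b_i\otimes c_i$ has a
surjective Jacobian at $g$ generic triples. Let $n$ be so large that $g\le0.35\,d^2$, and put
$r=2\lceil0.4\,d^2\rceil$. We divide $\{1,\dots,r\}$ into two halves. For a family of triples
$x=(x_i)=(a_i,b_i,c_i)_{i=1}^r$, we write $J$ for the Jacobian of $\sigma$ at~$x$, and $x_I$ for the
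subfamily indexed by~$I$.

\begin{lemma}\label{lem:scheme}
  There is a family $x$ of real triples with $\sigma(x)=T$ and the following properties.
  \begin{enumerate}
  \item The Jacobian of $\sigma$ at any $g$ triples from the same half is surjective.
  \item The vectors $\partial x$, for derivations $\partial$ of~$\C$, form the kernel of~$J$.
  \item $H(x_I)=3d|I|$ if $I$ is contained in one half or $|I|\le d^2/20$.
  \end{enumerate}
  In particular, $x$ defines a $d$-independent scheme of rank~$r$.
\end{lemma}
\begin{proof}
  Let $\mathcal O$ be the nonempty open set of families of $r/2$ real triples in which any $g$ triples have
  a surjective Jacobian. Then $\sigma(\mathcal O)$ is open and closed under multiplication by nonzero
  reals. For $Z\in\sigma(\mathcal O)$ and large~$\lambda$, both $T+\lambda Z$ and $-\lambda Z$ belong
  to it. So $\sigma(x)=T$ has a solution in $\mathcal O\times\mathcal O$. By the implicit function theorem,
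  we can perturb this solution so that $3dr-d^3=\dim\ker J$ of its coordinates are algebraically
  independent. Since $T$ has rational entries, $\partial x\in\ker J$ for all~$\partial$, and (2) follows by
  comparing dimensions. In~(3), the complement of $I$ contains $g$ indices from one half. By~(1),
  $\ker J$ projects onto the coordinates indexed by~$I$, and the claim follows from~(2).
\end{proof}

We fix such an~$x$. The next lemma says that if we attach a few more coordinates to the $a_i$, then the
resulting new slices are complicated unless these coordinates are essentially linear functions of
the~$a_i$. Its proof is a tangent space argument in the tradition of Terracini's lemma.

\begin{lemma}\label{lem:linear}
  Let $p,q$ be $d\times d$ matrices of rank $d-o(d)$, let $1\le k=O(M/d)$, and let
  $\alpha_1,\dots,\alpha_r\in\C^k$. Suppose that
  \[
    Z=\Bigl(p,\ q,\ \sum_{i=1}^r\alpha_i\otimes pb_i\otimes qc_i\Bigr)
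  \]
  satisfies $H(Z)=o(dM)$. Then there are a linear map $P\colon\C^d\to\C^k$ and a subspace
  $E'\subseteq\C^k$ of dimension $o(M/d)$ such that $\alpha_i-Pa_i\in E'$ for all but $O(M)$ indices~$i$.
\end{lemma}
\begin{proof}
  Let $\cQ$ be the space of bilinear forms in $(b,c)$ that depend only on $(pb,qc)$ and vanish at all
  $(b_i,c_i)$. For large $n$ we have $\dim\cQ\ge\rank p\cdot\rank q-r\ge d^2/6$. We view $Q\in\cQ^k$ as the
  trilinear form $Q(\alpha,b,c)=\sum_s\alpha^{(s)}Q_s(b,c)$, and we associate to it the linear functional
  \[
    \lambda_Q(\dot x)=\sum_{i=1}^r\bigl(Q(\alpha_i,\dot b_i,c_i)+Q(\alpha_i,b_i,\dot c_i)\bigr)
  \]
  on $\C^{3dr}$. If $\partial Z=0$, then differentiating the last component of $Z$ and applying $Q$ gives
  $\lambda_Q(\partial x)=0$, because the terms $Q(\partial\alpha_i,b_i,c_i)$ vanish. By
  Lemma~\ref{lem:scheme}(2), these $\partial x$ form a subspace of codimension at most $H(Z)$ in $\ker J$.
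  Hence
  \[
    \cK=\{Q\in\cQ^k:\lambda_Q\text{ vanishes on }\ker J\}
  \]
  has codimension at most $H(Z)$ in~$\cQ^k$.

  Let $E'$ be the span of all $\alpha$ for which $\{Q(\alpha,\cdot,\cdot):Q\in\cK\}$ has dimension at most
  $\frac12\dim\cQ$. Evaluation at a basis of $E'$ consisting of such vectors shows that $\cK$ has
  codimension at least $\frac12\dim E'\dim\cQ$. So $\dim E'=o(M/d)$. The matrices of rank at most $d/100$
  form a variety of dimension at most $d^2/50$. For every $\alpha\notin E'$, the $Q\in\cK$ for which
  $Q(\alpha,\cdot,\cdot)$ lies on this variety thus have codimension at least $d^2/12-d^2/50>k$. We can
  therefore fix $Q\in\cK$ with
  \begin{equation}\label{eq:highrank}
    \rank Q(\alpha,\cdot,\cdot)>d/100\qquad\text{for all }\alpha\notin E'.
  \end{equation}

  Since $\lambda_Q$ vanishes on $\ker J$, there is a trilinear form $F$ with $\lambda_Q=F\circ J$.
  Comparing the coefficients of $\dot c_i$ gives $F(a_i,b_i,\cdot)=Q(\alpha_i,b_i,\cdot)$. In other words,
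  if we put
  \[
    G(a,\alpha)=F(a,\cdot,\cdot)-Q(\alpha,\cdot,\cdot),
  \]
  then $b_i$ is in the left kernel of the matrix $G_i=G(a_i,\alpha_i)$. Let $\delta_i=3d-H(x_i\mid F,Q)\ge0$.
  Since $H(x_i\mid F,Q)\le2d+k+(d-\rank G_i)$, we have
  \begin{equation}\label{eq:lowrank}
    \rank G_i\le\delta_i+k.
  \end{equation}

  To bound the $\delta_i$, divide each half into $O(1)$ blocks of size at most $d^2/20$. For a block~$I$,
  choose a set $I'$ of $g$ other indices from the same half. By Lemma~\ref{lem:scheme}(1), the linear
  equations $\lambda_Q=F\circ J$ determine $F$ from $Q$, $x_{I'}$ and $(\alpha_i)_{i\in I'}$. By
  Lemma~\ref{lem:scheme}(3), it follows that $H(x_I\mid F,Q)\ge3d|I|-kd^2-kg$. Subadditivity and summation over
  the blocks give
  \begin{equation}\label{eq:delta}
    \sum_{i=1}^r\delta_i=O(kd^2).
  \end{equation}

  In particular, there are $d$ indices with $\delta_i\le\kappa$, for some $\kappa=O(k)$. Take one of
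  them and consider the space of all $(\partial a_i,\partial\alpha_i)$ with $\partial F=0$ and $\partial Q=0$.
  Its projection to $\C^d$ has dimension $H(a_i\mid F,Q)\ge d-\kappa$. On this space, $G$ takes the values
  $\partial G_i$. By the product rule, applied to a rank factorization of~$G_i$, these have rank at most
  $2(\kappa+k)$. The first factors belonging to our $d$ indices span~$\C^d$. By adding at most $\kappa$ of
  the corresponding pairs $(a_j,\alpha_j)$, we get a space that projects onto $\C^d$ and on which $G$ has
  rank at most $(\kappa+2)(\kappa+k)=O(k^2)$. This is $o(d)$ by~\eqref{eq:M}. Choose $P$ such that its
  graph is contained in this space. Then
  \[
    Q(\alpha_i-Pa_i,\cdot,\cdot)=G(a_i,Pa_i)-G_i
  \]
  has rank at most $o(d)+\delta_i$ by~\eqref{eq:lowrank}. If $\alpha_i-Pa_i\notin E'$, then
  \eqref{eq:highrank} implies $\delta_i\ge d/200$ for large~$n$. By~\eqref{eq:delta}, this happens for only
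  $O(kd)=O(M)$ indices.
\end{proof}

The rank of matrix multiplication enters through the following lemma. Degenerating to Borel-fixed
subspaces is a technique known from lower bounds for border rank~\cite{LM}.

\begin{lemma}\label{lem:slices}
  Let $U$ be a space of linear forms on $\C^{n\times n}$ of dimension $u\ge1$. If the slices
  $(f\otimes1\otimes1)T$ with $f\in U$ lie in the span of $\rho$ rank-one tensors, then
  $R_\C(n)\le\lceil2d/u\rceil^2\rho$.
\end{lemma}
\begin{proof}
  The group $\mathrm{GL}_n\times\mathrm{GL}_n$ acts on the first factor by left and right multiplication.
  This action extends to symmetries of~$T$, so every translate of $U$ has the same property. By Borel's
  fixed point theorem, the closure of the orbit of $U$ in the Grassmannian contains a space $U_0$ that is
  fixed by pairs of triangular matrices. Such a space is spanned by the coordinate functions belonging
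  to a Young diagram with $u$ cells. The diagram contains a square of side at least $u/(2n)$. Permuting
  rows and columns, we find $\lceil2d/u\rceil^2$ translates of $U_0$ that span all linear forms. As spanning
  is an open condition, the same number of translates of $U$ suffices. So all slices of $T$ lie in the
  span of $\lceil2d/u\rceil^2\rho$ rank-one tensors.
\end{proof}

\begin{theorem}\label{thm:hard}
  There is a constant $c>0$ such that for all sufficiently large~$n$, the real scheme $x$ of rank
  $r=2\lceil0.4\,n^4\rceil$ is not connected within rank $r+cR_\C(n)$ to any complex scheme of rank at
  most~$n^3$.
\end{theorem}
\begin{proof}
  Write $R=R_\C(n)$. Let $h$ be minimal such that $x$ is connected within rank $r+h$ to a scheme of rank at
  most~$n^3$. By Lemma~\ref{lem:kruskal}, $h\ge\lfloor d/2\rfloor$. If the theorem is false, then $h=o(R)$
  along an infinite set of values of~$n$. Put $M=\sqrt{hR}$. Then $h=o(M)$ and $M=o(R)$,
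  and~\eqref{eq:M} holds because $R\le d^{3/2}$.

  We call a list of length $r+h$ \emph{$(k,m)$-close} if there are a subspace $E\subseteq\C^d$ of dimension at
  most~$k$, matrices $P_A,P_B,P_C\in\C^{d\times d}$, and a set $X$ of at most $m$ indices such that the list
  contains, at distinct positions, tensors
  \begin{equation}\label{eq:close}
    (P_Aa_i+\alpha_i)\otimes(P_Bb_i+\beta_i)\otimes(P_Cc_i+\gamma_i)\qquad(i\notin X)
  \end{equation}
  with $\alpha_i,\beta_i,\gamma_i\in E$. We denote the other $|X|+h$ entries by $y_j$ ($j\in Y$), and we let
  $\pi$ be a projection of $\C^d$ with kernel~$E$. We make three claims about a $(k,m)$-close list with
  $k=O(M/d)$ and $m=O(M)$.

  \emph{Claim 1: the matrices $\pi P_A,\pi P_B,\pi P_C$ have rank $d-o(d)$.}
  A linear form that vanishes on $E$ and on the image of $P_A$ annihilates the first factors
  in~\eqref{eq:close}. The corresponding slice of $T$ therefore lies in the span of $m+h=o(R)$ fixed
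  rank-one tensors. By Lemma~\ref{lem:slices}, these forms constitute a space of dimension~$o(d)$. As
  $k=o(d)$, the claim follows for~$P_A$, and by symmetry for $P_B$ and~$P_C$.

  \emph{Claim 2: the list is $(k+o(M/d),o(M))$-close.}
  Put $x_i'=(\pi P_Aa_i,\pi P_Bb_i,\pi P_Cc_i)$. Since the list and the scheme $x$ both have sum~$T$,
  \[
    Z:=\sigma(x'_X)-\sum_{j\in Y}\pi^{\otimes3}y_j
    =(\pi P_A\otimes\pi P_B\otimes\pi P_C)T-\pi^{\otimes3}T.
  \]
  Thus $Z$ is determined by $Z_0=(\pi,P_A,P_B,P_C)$, and $H(Z_0)\le4d^2=o(dM)$. We have $H(x_X)=3d|X|$ by
  Lemma~\ref{lem:scheme}(3), and $H(x_X\mid x'_X,Z_0)=o(dM)$ by Claim~1. It follows that
  $H(x'_X\mid Z)\ge3d|X|-o(dM)$. Apply Lemma~\ref{lem:match} to the $x'_i$ and the projected factors of
  the~$y_j$. If we replace $E$ by the preimage under $\pi$ of the subspace it provides, then every matched
  $y_j$ has the form~\eqref{eq:close}.

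  \emph{Claim 3: if $m=o(M)$, the list is $(o(M/d),O(M))$-close.}
  We may assume $k=\dim E\ge1$. Let $\iota\colon\C^d\to\C^k$ be a linear map that is bijective on~$E$, put
  $p=\pi P_B$ and $q=\pi P_C$, and set $\alpha_i=0$ for $i\in X$. Applying $\iota\otimes\pi\otimes\pi$ to the sum
  of the list gives
  \[
    \sum_{i=1}^r\iota\alpha_i\otimes pb_i\otimes qc_i
    =(\iota\otimes\pi\otimes\pi)\Bigl(T-\sum_{j\in Y}y_j\Bigr)
     -(\iota P_A\otimes p\otimes q)\bigl(T-\sigma(x_X)\bigr).
  \]
  Together with $p$ and~$q$, the right side depends on $O(d^2)+3d(2m+h)=o(dM)$ numbers. By Claim~1,
  Lemma~\ref{lem:linear} applies. After adding $(\iota|_E)^{-1}P$ to~$P_A$ and adjusting the $\alpha_i$, all but
  $O(M)$ of them lie in a space of dimension $o(M/d)$. We do the same for the other two factors, starting
  each time from the original data, and take the sum of the three spaces.

  Now consider a sequence of steps that leads from $x$ to a list with at most $n^3$ nonzero entries. The
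  first list is $(0,0)$-close. The last one is not $(M/d,M)$-close for large~$n$. For otherwise, by Claim~1
  and $d$-independence, each of $\pi P_A,\pi P_B,\pi P_C$ would annihilate fewer than $d$ of the respective
  factors of~$x$, and at least $r-M-3d>n^3$ of the tensors~\eqref{eq:close} would be nonzero.

  Take the first list in the sequence that is not $(M/d,M)$-close. It is $(M/d,M+2)$-close. By Claim~2, it is
  $(O(M/d),o(M))$-close. By Claim~3, it is $(o(M/d),O(M))$-close. By Claim~2 once more, it is
  $(o(M/d),o(M))$-close. For large~$n$, this contradicts its choice.
\end{proof}

Informally, as long as there are far fewer than $R_\C(n)$ spare summands, a walk that starts at $x$
cannot do much more than change bases, shift the factors by vectors from a small subspace, and alter a
few summands. We arrive at the sharp form of the connectivity theorem.

\begin{theorem}\label{thm:main}
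  There is a constant $c>0$ such that for $K=\R$ and $K=\C$ and all $n\ge2$,
  \[
    c\,R_K(n)\le h_K(n)\le R_K(n).
  \]
\end{theorem}
\begin{proof}
  The upper bound is Thm.~\ref{thm:upper}. For large~$n$, the lower bound follows by applying
  Thm.~\ref{thm:hard} to $x$ and the standard algorithm. For $K=\R$, note that a real path is also a
  complex path, and that $R_\R(n)\le4R_\C(n)$ because the real part of a rank-one tensor has real rank at
  most four. For the finitely many remaining~$n$, we have $h_K(n)\ge1$ by Thm.~\ref{thm:position}, and we
  can decrease~$c$.
\end{proof}

\section{Open questions}

The proof of Thm.~\ref{thm:hard} relies on transcendental coefficients and on derivations. Most
searches are run over~$\Z_2$, where our bounds leave a gap.

\begin{question}
  Is $h_K(n)=\Theta(R_K(n))$ also true for finite fields?
\end{question}

The scheme of Lemma~\ref{lem:scheme} uses far more multiplications than the standard algorithm. Below
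rank~$n^3$, we only have the bound $\lfloor n^2/2\rfloor$ from Thm.~\ref{thm:position}, for infinite
fields and large~$n$.

\begin{question}
  Is there a complex scheme of rank at most $n^3$ that needs an overhead of order $R_\C(n)$ in order to
  reach a scheme of minimal rank?
\end{question}

Finally, our argument is asymptotic and does not provide a useful value for the constant~$c$.

\begin{question}
  Does $h_\C(n)/R_\C(n)$ tend to~$1$?
\end{question}

\end{document}
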